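# Revisit Prompt Estimation: The Residual Kernel of Prompt Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Visual Adaptive Prompt Tuning (VAPT) adds input-dependent prompt experts to a frozen attention head. The main theorem of Le et al. [1] states that least squares recovers these experts at rate $\sqrt{\log(n)/n}$ in a Voronoi loss. We give a short proof of this rate for arbitrary projection matrices and prompt width. It rests on one identity: the regression error, multiplied by the *fitted* softmax denominator, is linear in the mixing measure. The published hypotheses need a repair, since we show by counterexample that they do not imply consistency. We prove the full conclusion under the two nondegeneracy properties that the published argument uses without establishing. We then prove both properties, under explicit conditions, for a class of activations that includes sigmoid, tanh, GELU and SiLU.

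## 1 Introduction

An attention head can be viewed as a mixture of experts (MoE), and prompt tuning as the addition of experts to that mixture [2]. Le et al. [1] let the added experts depend on the input. Their Theorem 1 bounds the error of the least-squares estimate of these experts by $\mathcal O_P(\sqrt{\log(n)/n})$.

Their proof, the only one we know, is written for identity projection matrices and prompts of width one. It expands gates and experts separately, sorts the result into some twenty families of functions, and runs two contradiction arguments with Fatou's lemma. A theorem from empirical process theory supplies the statistical step. This raises a question:

> **(Q)** *Can the rate be obtained without computing these expansions?*

It can. After the right normalization, the model behaves like an ordinary finite mixture. A single Taylor expansion, whose derivatives are never written out, then proves the rate.

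The statement cannot be kept word for word. Depending on how its assumptions are quantified, it is either vacuous or false (Section 3). We keep the model, estimator, loss and rate, and repair the hypotheses.

**Contributions.** **1.** We reduce the problem to a finite mixture with a fixed *residual kernel* (Lemma 1). **2.** We derive the rate from Taylor's theorem, compactness and Markov's inequality (Theorem 1). Appendix A contains this entire proof. **3.** We show that the published assumptions are insufficient (Proposition 1), and supply the missing nondegeneracy argument for standard smooth activations (Theorem 2).

**Notation.** We write $[n]=\{1,\dots,n\}$. Matrices are flattened when treated as parameters, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$. Constants may depend on the model and the true parameters, but not on $n$ or the fitted parameters.

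## 2 Background

### 2.1 Adaptive Prompts

A prompt has parameter $\theta=(U,V)\in\mathbb R^{r\times d}\times\mathbb R^{d\times r}$, denoted $(W_1,W_2)$ in [1]. Fix an activation $\sigma$, applied entrywise, and matrices $B\in\mathbb R^{d\times d}$ and $C\in\mathbb R^{d'\times d}$. The prompt and its score are
$$p_\theta(x)=V\sigma(Ux),\qquad s_\theta(x)=x^\top Bp_\theta(x),$$
and its expert is $Cp_\theta$.

### 2.2 Mixture of Experts

The $N\ge1$ pre-trained experts enter only through their total gate and their joint output:
$$Z(x)=\sum_{j=1}^N e^{x^\top A_j^0x+a_j^0},\qquad f_0(x)=\frac1{Z(x)}\sum_{j=1}^N e^{x^\top A_j^0x+a_j^0}\,h(x,\eta_j^0).$$

Let $\mathcal G$ consist of the mixing measures $G=\sum_i w_i\delta_{(U_i,V)}$ with between $1$ and $L'$ terms, where $w_i=e^{b_i}$ and $(b_i,U_i,V)\in\Theta$. The matrix $V$ is shared by all atoms of $G$. Parameters that occur in $\Theta$ are called *admissible*. The prompted head computes
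$$f_G=\frac{Zf_0+\int e^{s_\theta}Cp_\theta\,dG(\theta)}{D_G},\qquad D_G=Z+\int e^{s_\theta}\,dG(\theta).$$

The true measure $G_*=\sum_{j=1}^Lw_j^*\delta_{\theta_j^*}\in\mathcal G$ has distinct atoms $\theta_j^*=(U_j^*,V_*)$. We put $f_*=f_{G_*}$.

Throughout, $\Theta$ is compact, $\sigma$ is $C^2$, and the input law $\mu$ has bounded support, on which $f_0$ is bounded. These conventions make explicit the compactness and uniform smoothness invoked in the proof in [1]. Compare [3, Section 2].

## 3 Motivation

**The Published Assumptions.** The theorem in [1] assumes the following.

- **(A.1)** If $p_\theta=p_{\theta'}$ almost surely, then $\theta=\theta'$.
- **(A.2)** The first and second $\theta$-derivatives of $e^{s_\theta}Cp_\theta$ are Hölder continuous in $\theta$, uniformly in $x$.
- **(A.3)** For distinct $U_j$, the functions
$$\sigma,\ \ \sigma^2x^{[1]},\ \ \sigma'x^{[1]},\ \ \sigma'\sigma x^{[2]},\ \ \sigma'\sigma^2x^{[3]},\ \ (\sigma')^2x^{[3]},\ \ (\sigma')^2\sigma x^{[3]},\ \ \sigma''x^{[1]},\ \ \sigma''x^{[2]},\ \ \sigma''x^{[3]}$$
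are linearly independent. Here $\sigma,\sigma',\sigma''$ are evaluated at $U_jx$, and $x^{[k]}$ ranges over the monomials of degree $k$.

**Why They Do Not Suffice.** If (A.1) ranges over all matrices, it fails at $V=0$ for every $\sigma$, and the theorem is vacuous. We therefore restrict the assumptions to admissible parameters.

They then leave $h$ unconstrained. If $N=L=1$ and the pre-trained expert equals the true prompt expert, $f_*$ does not depend on $w_1^*$, so this weight cannot be estimated. Excluding that coincidence is still not enough.

**Proposition 1.** *There is a model with $d=d'=r=1$, $B=C=1$, $h=0$, uniform inputs and a smooth activation satisfying (A.1)–(A.3), in which two one-atom measures of different mass have the same regression function.*

The proof is in Appendix B.2. The gaps in [1, Appendix A.1] occur at two places. The identifiability argument passes without justification from equal regression functions to equal gates. Steps 2 and 3 of the local part treat as independent a list of functions involving the gates and the regression function, neither of which appears in (A.3). We isolate both properties below.

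## 4 The Residual Kernel

Define
$$\Phi_\theta=e^{s_\theta}\,(Cp_\theta-f_*).$$

**Lemma 1.** *For every $G\in\mathcal G$,*
$$D_G\,(f_G-f_*)=\int\Phi_\theta\,d(G-G_*)(\theta).\tag{1}$$

*Proof.* By definition, $D_G(f_G-f_*)=Z(f_0-f_*)+\int\Phi_\theta\,dG$. Subtract the same identity for $G=G_*$, whose left side is zero. ∎

The proof in [1] multiplies by $D_{G_*}$, which leaves the varying function $f_G$ inside the expansion. In (1), the kernel does not depend on $G$.

**Nondegeneracy.** A *moment operator* is a differential operator
$$T=\alpha+\beta^\top\nabla_\theta+\operatorname{tr}(\Gamma\nabla_U^2)$$
with constant real coefficients and $\Gamma$ symmetric positive semidefinite. Its size is $|T|=|\alpha|+\|\beta\|+\operatorname{tr}\Gamma$. The two properties are:

- **(C.1)** If $G\in\mathcal G$ and $f_G=f_*$ almost surely, then $G=G_*$.
- **(C.2)** If moment operators satisfy $\sum_{j=1}^LT_j\Phi_\theta|_{\theta=\theta_j^*}=0$ almost surely, then every $T_j$ is zero.

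Condition (C.1) is identifiability, which consistent estimation requires. Condition (C.2) is the form of the independence claim in [1] that we need. It involves only positive semidefinite second-order terms, and only in $U$.

## 5 Statistical Guarantees for VAPT

**Problem Setup.** We observe independent pairs with $Y_i=f_*(X_i)+\varepsilon_i$ for $i\in[n]$, where $X_i\sim\mu$ and $\varepsilon_i\mid X_i\sim\mathcal N(0,\nu^2I_{d'})$.

**Least-Squares Estimator.** Let $\widehat G_n$ minimize $\sum_i\|Y_i-f_G(X_i)\|^2$ over $\mathcal G$, and let $\widehat V_n$ be its shared matrix.

**Voronoi Loss.** Let $\mathcal V_j$ index the atoms of $G$ whose nearest true atom is $\theta_j^*$. For $i\in\mathcal V_j$, put $\Delta U_i=U_i-U_j^*$ and $\Delta V=V-V_*$. Set $\kappa_j=1$ if $|\mathcal V_j|=1$, and $\kappa_j=2$ otherwise. The loss of [1], modeled on [4], is
$$\mathcal D_1(G,G_*)=\sum_{j=1}^L\Big|\sum_{i\in\mathcal V_j}w_i-w_j^*\Big|+\sum_{j=1}^L\sum_{i\in\mathcal V_j}w_i\big(\|\Delta U_i\|^{\kappa_j}+\|\Delta V\|^{\kappa_j}\big).$$

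**Theorem 1.** *For arbitrary $B$, $C$, $r$ and $L'\ge L$, conditions (C.1) and (C.2) imply*
$$\mathcal D_1(\widehat G_n,G_*)+\|\widehat V_n-V_*\|=\mathcal O_P\big(\sqrt{\log(n)/n}\big).$$

**Implications for Prompt Estimation.** As claimed in [1], a prompt fitted by one atom is recovered at rate $(\log(n)/n)^{1/2}$, and a prompt fitted by several atoms at rate $(\log(n)/n)^{1/4}$. In addition, the shared matrix attains the faster rate even when every cell is over-fitted.

**Standard Activation Setting.** An entire function $F$ has *finite order* if $|F(z)|\le\exp(c(1+\|z\|)^k)$ for some $c,k$. Call a function *tame* if it is a quotient of two entire functions of finite order. Polynomials, sigmoid, tanh, GELU and SiLU are tame.

**Theorem 2.** *Assume (A.1), and that the $L$ maps $x\mapsto\sigma(U_j^*x)$ are linearly independent, which is part of (A.3). Assume also:*

- **(B.1)** *$\mu$ has a density, $\sigma$ is tame and not rational, and the coordinates of each $h(\cdot,\eta_j^0)$ are tame.*
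- **(B.2)** *$\ker B\cap\ker C=\{0\}$. Each $U_j^*$ has rank $r$, and so does $BV$ for each admissible $V$. Any rows $u,u'$ of admissible matrices $U,U'$, possibly equal, satisfy $u+u'\ne0$.*
- **(B.3)** *$f_0$ is not an affine combination of two admissible prompt experts.*

*Then (C.1) and (C.2) hold, and hence so does the conclusion of Theorem 1.*

The kernel condition reflects that $V$ enters the model only through $BV$ and $CV$. The row condition removes sign symmetries such as $\tanh(-t)=-\tanh t$. Condition (B.3) holds whenever the values of $f_0$ span more than $2r$ dimensions.

For an example, take any of the four activations above, an input density, $B=C=I_d$, $d>2r$ and $f_0(x)=x$. Let each admissible $V$ have rank $r$, and each admissible $U$ have a positive, strictly increasing first column. Let the $U_j^*$ have rank $r$ and share no row. Then (A.1) and the independence assumption follow from Lemma 2(a) below, so Theorem 2 applies.

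## 6 Conclusion

The VAPT rate follows from one linear identity and the first two local moments of the fitted measure. Apart from smoothness, the activation matters only through nondegeneracy of the residual kernel. The published assumptions do not guarantee this, and Theorem 2 establishes it for tame activations. For other smooth activations, such as softplus, we have not checked (C.1) and (C.2). ReLU is excluded both here and by (A.3).

---

# Supplement

Appendix A proves Theorem 1. Appendix B proves Theorem 2 and Proposition 1. Appendix C discusses the origins of the techniques.

## A Proofs

### A.1 Proof of Theorem 1

**Proposition 2.** $\|f_{\widehat G_n}-f_*\|_\mu=\mathcal O_P(\sqrt{\log(n)/n})$.

This is proved in Appendix A.2. It remains to show that
$$\|f_G-f_*\|_\mu\gtrsim\mathcal D_1(G,G_*)+\|\Delta V\|\qquad\text{for all }G\in\mathcal G.\tag{2}$$
We identify $G$ with its list of parameters, so that $\mathcal G$ is a finite union of compact sets.

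#### A.1.1 Local Part

Suppose every atom $\theta_i$ of $G$ is at distance less than $\delta$ from a true atom. Take $\delta\le1$ small enough that this true atom is unique. Let $T_j$ be the moment operator with coefficients
$$\alpha_j=\sum_{i\in\mathcal V_j}w_i-w_j^*,\qquad\beta_j=\sum_{i\in\mathcal V_j}w_i(\theta_i-\theta_j^*),\qquad\Gamma_j=\frac12\sum_{i\in\mathcal V_j}w_i\,\Delta U_i\Delta U_i^\top,$$
and put $m=\sum_j|T_j|$.

Since $V$ is shared, the $V$-block of $\beta_j$ is $(\sum_{i\in\mathcal V_j}w_i)\Delta V$. Hence
$$\sum_{i\in\mathcal V_j}w_i\big(\|\Delta U_i\|^2+\|\Delta V\|\big)\le2\operatorname{tr}\Gamma_j+\|\beta_j\|.\tag{3}$$
If $\mathcal V_j=\{i\}$, we also have $w_i(\|\Delta U_i\|+\|\Delta V\|)\le2\|\beta_j\|$. Thus $\mathcal D_1(G,G_*)\le2m$. The weights are bounded below, so (3) also gives $\|\Delta V\|\lesssim m$.

Expand $\Phi_{\theta_i}$ to second order at $\theta_j^*$, and move the second-order terms containing $\Delta V$ into the remainder. Uniformly on the support of $\mu$, this remainder is at most $\omega(\delta)(\|\Delta U_i\|^2+\|\Delta V\|)$, where $\omega(\delta)\to0$ as $\delta\to0$. By (1) and (3),
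$$\Big\|D_G(f_G-f_*)-\sum_jT_j\Phi_\theta|_{\theta_j^*}\Big\|_\mu\le2\omega(\delta)\,m.$$

The tuples of moment operators with total size one form a compact set. By (C.2) and homogeneity, there is therefore a constant $c>0$, independent of $\delta$, such that
$$\Big\|\sum_jT_j\Phi_\theta|_{\theta_j^*}\Big\|_\mu\ge c\,m.$$
Fix $\delta$ with $\omega(\delta)\le c/4$. As $D_G$ is uniformly bounded, $\|f_G-f_*\|_\mu\gtrsim m$, which gives (2).

#### A.1.2 Global Part

Every remaining $G$ has an atom at distance at least $\delta$ from all true atoms. These $G$ form a compact set, and none equals $G_*$. By (C.1), the continuous function $\|f_G-f_*\|_\mu$ is bounded away from zero on this set. The right side of (2) is bounded, so (2) holds here too. ∎

### A.2 Proof of Proposition 2

On the support of $\mu$, the functions $g=f_G-f_*$ are bounded by a constant $M$ and are uniformly Lipschitz in the parameters. For some $k$ and all $n\ge2$, this class therefore contains a $1/n$-net, in the supremum norm, of size at most $n^k$. Define the excess loss
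$$\Lambda(g)=\sum_{i=1}^n\big(\|g(X_i)\|^2-2\varepsilon_i^\top g(X_i)\big).$$

The function $\hat g=f_{\widehat G_n}-f_*$ satisfies $\Lambda(\hat g)\le0$. Its nearest net point $\tilde g$ thus satisfies
$$\Lambda(\tilde g)\le\frac2n\sum_{i=1}^n(M+\|\varepsilon_i\|),$$
which is at most $\log n$ with probability tending to one.

Choose $c>0$ with $e^{-t/(8\nu^2)}\le1-ct$ on $[0,M^2]$. For fixed $g$, integrating out the Gaussian noise gives
$$\mathbb E\,e^{-\Lambda(g)/(4\nu^2)}=\Big(\mathbb E\,e^{-\|g(X_1)\|^2/(8\nu^2)}\Big)^n\le e^{-cn\|g\|_\mu^2}.$$
By Markov's inequality and a union bound, the probability that some net point has both $\Lambda(g)\le\log n$ and $\|g\|_\mu^2\ge K\log(n)/n$ is at most $n^{k+1/(4\nu^2)-cK}$. This tends to zero for large $K$. Hence $\|\hat g\|_\mu\le\sqrt{K\log(n)/n}+1/n$ with probability tending to one. ∎

## B Additional Theoretical Results

### B.1 Proof of Theorem 2

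The idea is that a prompt gate is never tame, whereas everything multiplying it is. We may therefore compare coefficients of gates.

Let $\mathcal K$ be the field of tame functions of $x$. It is closed under differentiation by Cauchy's estimates. It contains $Z$, the coordinates of $f_0$, and every $\sigma^{(k)}(u^\top x)$. Let $\mathcal S\subset\mathcal K$ be the real span of the admissible scores. Since $\mu$ has a density, analytic identities that hold almost surely hold on all of $\mathbb R^d$.

We use one consequence of Hadamard's factorization theorem [15]:

**(H)** *A tame function of one variable that is entire has finite order. If it also has no zeros, it is the exponential of a polynomial.*

**Lemma 2.** *Under (B.1) and (B.2), the following hold.*

*(a) Let $u$ range over finitely many distinct admissible rows, with real linear forms $\ell_u$ and real quadratic forms $Q_u$. If $\sum_u[\ell_u(x)\sigma(u^\top x)+Q_u(x)\sigma'(u^\top x)]$ is a polynomial, then all $\ell_u$ and $Q_u$ vanish.*

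*(b) The functions $e^s$, $s\in\mathcal S$, are linearly independent over $\mathcal K$.*

*(c) If $R\,(\sigma')^2=R_3\sigma''+R_2\sigma'+R_1\sigma+R_0$ with polynomial coefficients in one variable, then $R=0$.*

*Proof.* (a) Write $\sigma(t)=\sum_kc_kt^k$ near zero. Infinitely many $c_k$ are nonzero. For each large such $k$, the terms of degree $k+1$ give
$$\sum_u\big(\ell_u(x)\,u^\top x+kQ_u(x)\big)(u^\top x)^{k-1}=0.$$
Off finitely many hyperplanes, the numbers $|u^\top x|$ are positive and distinct. If some pair $(\ell_u(x),Q_u(x))$ were nonzero, the one with the largest $|u^\top x|$ would dominate the sum as $k\to\infty$. So all pairs vanish.

(b) We first show that $e^s\notin\mathcal K$ for $s\ne0$. By (a), $s$ is not a polynomial, so infinitely many of its homogeneous Taylor terms are nonzero. Suppose $e^s=F_1/F_2$ is tame, and choose a real $x$ at which none of these terms, nor $F_2$, vanishes.

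Then $g(t)=s(tx)$ is meromorphic and not a polynomial, and $F(t)=F_1(tx)/F_2(tx)$ satisfies $F'/F=g'$. A logarithmic derivative has only simple poles, while a derivative has no simple poles. So $F$ has neither zeros nor poles. By (H), $g'$ is a polynomial, a contradiction.

Now take a shortest nontrivial relation among the $e^s$ over $\mathcal K$. Divide by one term to write it as $1+\sum_iH_ie^{s_i}=0$, with $H_i\ne0$ and the $s_i$ distinct and nonzero. Each partial derivative of this relation is shorter, so it vanishes term by term. Thus each $H_ie^{s_i}$ is constant, and $e^{s_i}\in\mathcal K$, a contradiction.

(c) Suppose $R\ne0$. At a pole of $\sigma$ of order $k$ where $R$ does not vanish, the left side has pole order $2k+2$ and the right side at most $k+2$. So $\sigma$ has finitely many poles. Subtracting their principal parts and clearing denominators preserves the form of the equation. We may thus assume that $\sigma$ is entire and transcendental. By (H), it has finite order.

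Let $M(\rho)=\max_{|t|=\rho}|\sigma'(t)|$. On $|t|=\rho$ we have $|\sigma''|\le M(\rho+1)$ and $|\sigma|\le|\sigma(0)|+\rho M(\rho)$. The equation gives $M(\rho)^2\le\rho^KM(\rho+1)$ for some $K$ and all large $\rho$. Eventually $M(\rho)\ge\rho^{2K}$, so $M(\rho+1)\ge M(\rho)^{3/2}$. Then $\log M$ grows exponentially, contradicting finite order. ∎

**Comparing Gates.** For any linear combination $p$ of admissible prompts, Lemma 2(a) gives
$$x^\top Bp(x)\equiv0\quad\Longrightarrow\quad Bp\equiv0.\tag{4}$$
Write $s_j,p_j$ for the true scores and prompts. Since $BV_*$ is injective and the maps $\sigma(U_j^*x)$ are independent, (4) shows that $s_1,\dots,s_L$ are linearly independent.

Both (C.1) and (C.2) concern a finite relation $\sum_se^s(P_s-q_sf_*)=0$ with $P_s\in\mathcal K^{d'}$ and $q_s\in\mathcal K$. Multiplying it by $D_{G_*}$ gives
$$\sum_se^s\,Z(P_s-q_sf_0)+\sum_s\sum_{j=1}^Le^{s+s_j}\,w_j^*(P_s-q_sCp_j)=0.\tag{5}$$
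By Lemma 2(b), the total coefficient of each exponential in (5) vanishes.

**Proof of (C.1).** Suppose $f_G=f_*$. Let $q_s$ and $P_s$ be the integrals of $1$ and $Cp_\theta$ against $G-G_*$ over $\{\theta:s_\theta=s\}$. By Lemma 1, they satisfy (5).

By (4), atoms with equal scores have equal $Bp_\theta$. Within one measure, $V$ is shared and $BV$ is injective, so such atoms have equal prompts and coincide by (A.1). Each score therefore belongs to at most one atom of $G$ and one of $G_*$.

Choose a linear functional $\lambda$ on $\mathcal S$ with $\lambda(s_j)=1$ for all $j$. If some pair $(P_s,q_s)$ is nonzero, take one with the least $\lambda(s)$. The double sum in (5) contributes nothing to $e^s$, so $P_s=q_sf_0$. Then $q_s\ne0$, and $f_0=P_s/q_s$ contradicts (B.3).

Hence every pair vanishes. The atoms of $G$ and $G_*$ are thus matched with equal weights, equal $Bp_\theta$ and equal $Cp_\theta$. Since $\ker B\cap\ker C=\{0\}$, their prompts agree, and (A.1) gives $G=G_*$.

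**Proof of (C.2).** The relation in (C.2) yields (5) with $s$ ranging over $s_1,\dots,s_L$ and
$$q_{s_j}=e^{-s_j}\,T_je^{s_\theta}\big|_{\theta_j^*},\qquad P_{s_j}=e^{-s_j}\,T_j(e^{s_\theta}Cp_\theta)\big|_{\theta_j^*}.$$
The exponents $s_j$ and $2s_j$ each occur once in (5). Hence $P_{s_j}=q_{s_j}f_0=q_{s_j}Cp_j$. By (B.3), $f_0\ne Cp_j$, so $q_{s_j}=0$ and $P_{s_j}=0$.

Fix $j$ and drop it from the notation. Write $\beta=(\dot U,\dot V)$. Let $u_k,\dot u_k$ be the rows of $U^*,\dot U$, and let $v_k,\dot v_k$ be the columns of $V_*,\dot V$. Put $\sigma_k=\sigma(u_k^\top x)$, and likewise for derivatives. Finally put $z_k=x^\top Bv_k\not\equiv0$ and $\gamma_{kl}=x^\top\Gamma_{kl}x$, where $\Gamma_{kl}$ is the block of $\Gamma$ for rows $k,l$. Since $s=\sum_kz_k\sigma_k$, the equation $q_s=0$ reads
$$\alpha+\sum_k\big[(x^\top B\dot v_k)\sigma_k+z_k(\dot u_k^\top x)\sigma_k'+z_k\gamma_{kk}\sigma_k''\big]+\sum_{k,l}z_kz_l\gamma_{kl}\,\sigma_k'\sigma_l'=0.\tag{6}$$

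As $U^*$ has rank $r$, every point lies on a line along which $t=u_k^\top x$ varies and the other $u_l^\top x$ stay fixed. On that line, (6) has the form in Lemma 2(c), with $R=z_k^2\gamma_{kk}$. So $\gamma_{kk}\equiv0$ for every $k$. Thus $\operatorname{tr}\Gamma=0$, and $\Gamma=0$.

Lemma 2(a) now applies to (6) and gives $B\dot V=0$, $\dot U=0$ and $\alpha=0$. The equation $P_s=0$ reduces to $C\dot V\sigma(U^*x)=0$. The $\sigma_k$ are linearly independent by Lemma 2(a), so $C\dot V=0$. Hence $\dot V=0$, and $T=0$. ∎

### B.2 Proof of Proposition 1

Take $N=1$, $Z=1$, $h=0$, $\mu$ uniform on $[1,2]$, and $\Theta=[0,1]\times\{1,3\}\times\{1\}$. For $G=e^b\delta_{(u,1)}$,
$$xf_G(x)=\psi_b\big(x\sigma(ux)\big),\qquad\psi_b(t)=\frac t{1+e^{-t-b}}.$$
Each $\psi_b$ is an increasing analytic diffeomorphism of $(0,\infty)$. The map $\chi=\psi_1^{-1}\circ\psi_0$ satisfies $\psi_0(t)<\chi(t)<t$, so $0<t-\chi(t)<te^{-t}$. A nonzero algebraic function cannot decay exponentially, so $\chi$ is not algebraic.

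Put $\tau(x,y)=\chi(xy)/x$. Given a smooth positive function $y$ on $[1,2]$, choose a smooth $\sigma$ with
$$\sigma(x)=y(x),\qquad\sigma(3x)=z(x):=\tau(x,y(x))\qquad(1\le x\le2).$$
Then $\delta_{(1,1)}$ and $e\,\delta_{(3,1)}$ have the same regression function. Smoothness gives (A.2), and here (A.3) implies (A.1). It remains to choose $y$ so that the twenty functions in (A.3) are independent.

Regard them first as functions of four free variables $(x,y,y',y'')$, substituting for $z,z',z''$ by the chain rule. A linear relation among them has the form
$$R_0+R_1y'+R_2(y')^2+R_3y''=S_0+S_1z'+S_2(z')^2+S_3z''.$$
Here $R_i$ is a polynomial in $(x,y)$, and $S_i$ is a polynomial in $(x,z)$. In their second variable, $R_3,S_3$ are constant, $R_2,S_2$ are affine, and $R_0,S_0$ vanish at zero.

Fix $x$ and compare the coefficients of $y''$, $(y')^2$, $y'$ and $1$ in turn, using each conclusion in the next comparison:
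$$R_3=S_3\tau_y,\qquad R_2=S_2\tau_y^2,\qquad R_1=S_1\tau_y,\qquad R_0=S_0.$$
Unless both of its polynomials vanish, each equation makes $\tau(x,\cdot)$ algebraic. For the first and third, integrate in $y$. For the second, integrate $\sqrt{|R_2|}=\sqrt{|S_2|}\,\tau_y$ for large $y$. The fourth is already an algebraic relation. So the linear relation is trivial.

There are therefore twenty points $(x,y,y',y'')$, with $1<x<2$ and $y>0$, at which the evaluation matrix is invertible. Perturb them so that their $x$-coordinates differ. Choose a smooth positive $y$ with these values and derivatives. The resulting twenty continuous functions of $x$ are independent, which is (A.3). ∎

When $L=1$, the loss $\mathcal D_1$ is at least the error in total mass. The two measures above generate the same data law, so no estimator is consistent in $\mathcal D_1$ at both. This example also satisfies every hypothesis of Theorem 2 except tameness of $\sigma$.

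## C Related Work

**Theory of Mixture of Experts.** Combining a regression rate with a lower bound such as (2) is the strategy of [1, 2, 3], and the use of a softmax denominator as multiplier appears in [1]. Our change is to use the fitted denominator and to keep the resulting kernel intact. Zhang and Zhang [14] found a different failure of identifiability, caused by replicated experts, in other softmax mixtures.

**Finite Mixtures.** Second-order strong identifiability goes back to Chen [5]. Turning independence into a norm bound by compactness is standard; see Heinrich and Kahn [6]. The closest counterpart of our local part is [7, Lemma A.3], which concerns density mixtures. Lemma 1 makes that kind of argument available for VAPT. Appendix A.2 is the classical exponential-moment argument on a finite net, as in Barron and Cover [8].

**Independence of Neurons and Gates.** Lemma 2(a) adapts the Taylor-coefficient argument of [9, Proposition 2]. Lemma 2(b) is a theorem of Borel type, proved by the usual method of differentiating a shortest relation. Versions over rational functions are applied to attention in [10] and [11, Lemma A.1]. Lemma 2(c) is an elementary instance of the principle behind Clunie's lemma [12]. Complex singularities of activations are also used in [13] to check independence conditions for gated attention.
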